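\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\CQ}{C_{\rm Q}}
\newcommand{\CB}{C_{\rm B}}
\allowdisplaybreaks

\begin{document}
\title{Exact Error Asymptotics for Despeckling Piecewise Constant Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

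\begin{abstract}
A piecewise constant Markov source with jump probability $q$ and power $\eta^2$ is observed through multiplicative Gaussian noise. Zafari and Jalali gave a lower bound, with leading term $q\eta^2/2$, on the mean squared error of their despeckler BD-QMAP when the number of jumps is known. We determine this error to first order as $q\to0$. It equals $\CQ q$, where $\CQ$ exceeds $\eta^2/2$ by the cost of locating the jumps. The same holds without knowledge of the number of jumps if each jump is penalized by $\gamma\log(1/q)$ with $\gamma>1$, and the threshold $\gamma=1$ is sharp. We also determine the smallest error $\CB q$ of any despeckler, and attain it by smoothing the edges of the BD-QMAP output. The lower bounds hold for every level density on a compact subinterval of $(0,\infty)$, and the matching upper bounds hold for every such density of finite entropy. We always have $\eta^2/2<\CB<\CQ<3\CB$. For sources of low contrast, the three constants are in the ratio $1:3:4$.
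\end{abstract}

\section{Introduction}

\subsection{Problem statement}
Coherent imaging systems record a signal multiplied by random speckle. In the fully developed model, the measurements are
\[
Y_i=X_iW_i,\qquad i=1,\ldots,n,
\]
where the $W_i$ are i.i.d.\ $\Nc(0,1)$ and independent of the source ${\bf X}$. We take ${\bf X}$ to be the stationary Markov chain in which, given $X_i=x$, the next sample has law $(1-q)\delta_x+q\pi_c$. Here $\pi_c$ is a probability density on $[x_m,x_M]$, with $0<x_m<x_M<\infty$. A despeckler $\hat X^n$ is judged by $\MSE(\hat X^n)=\frac1n\E\|\hat X^n-X^n\|_2^2$.

Zafari and Jalali \cite{ZJ} introduced a despeckler for structured sources, BD-QMAP. Their main theorem bounds its MSE from below when the number of jumps is known. For large $n$ and small $q$, the bound is $(\eta^2/2+o(1))q$, where $\eta^2=\E[X_i^2]$. This is the error of a genie that is told where the jumps are. They give no upper bound, and no bound for other despecklers.

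\noindent{\bf Question.} What is the actual error of BD-QMAP, and how far is it from the best error that any despeckler can achieve?

\subsection{Related work}
BD-QMAP descends from the Q-MAP denoiser for additive noise \cite{ZhouJ}. Other theoretical work on speckle gives minimax rates, for nonparametric regression \cite{MXM,Jana} and for coherent imaging with a sensing matrix \cite{XJM}.

Our problem is also a multiple change-point problem. For a single change, Hinkley \cite{Hinkley} showed that the maximum likelihood location error is asymptotically the maximizer of a two-sided random walk. Yao and Au \cite{YaoAu} treated a fixed number of changes. Bayes estimators of a change-point are known to improve on maximum likelihood \cite{IH,GHH}. Small changes lead to Brownian motion, and the Brownian constants behind our ratio $1:3:4$ are classical; compare the telegraph smoothing problem in \cite{Yao85} and the information criterion in \cite{Ninomiya}.

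For $k\ge2$ changes in additive noise, the minimax squared error is of order $k\log(2n/k)$ \cite{GHZ}, which corresponds to $q\log(1/q)$ per sample. Verzelen et al.\ \cite{VFLR} obtain localization bounds without logarithms, up to constants, using a multiscale penalty. Like them, we match estimated jumps to true ones by cutting at the midpoints of the true segments. Bayes estimators for sources of our type were computed in \cite{Yao84,LaiXing}. For finite-state hidden Markov models with rare transitions, the smoothing error is $O(q)$ \cite{SAD}.

We know of no earlier work that gives the leading constant in the present setting. The main difficulty is that the number of jumps is unbounded. At fixed $q$, a positive fraction of them is too weak to be detected, so the analysis cannot be restricted to the event of a correct segmentation.

\subsection{Our contributions}
We replace the constant $\eta^2/2$ of \cite{ZJ} by a strictly larger constant $\CQ$, under the same assumptions on the source. We prove a matching upper bound under a mild condition on $\pi_c$. Both bounds extend to the penalized form of BD-QMAP, for which we find the critical penalty (Theorem~\ref{thm:qmap}).

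We then find the corresponding constant $\CB$ for the best despeckler (Theorem~\ref{thm:mmse}). It too exceeds $\eta^2/2$. For uniformly distributed levels, every despeckler stays asymptotically at least $3$~dB above the bound of \cite{ZJ}. BD-QMAP is never first-order optimal, but it loses less than a factor of three (Corollary~\ref{cor}).

\subsection{Notations and definitions}
Logarithms are natural. Intervals of indices, such as $(s,t]$, consist of integers. An index $t$ is a \emph{jump} of a sequence $u$ if $u_t\ne u_{t+1}$, and $J(u)$ is the number of jumps. We write $k=J(X^n)$ and $\Lambda=\log(1/q)$. The density of $\Nc(0,a^2)$ is $f_a$. The variables $A,A'$ are independent with density $\pi_c$, and $Q_s$ is chi-squared with $s$ degrees of freedom. Unless stated otherwise, limits are taken with $\pi_c$ fixed and
\begin{equation}\label{eq:regime}
q\to0,\qquad nq/\Lambda\to\infty .
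\end{equation}
There is no upper restriction on $n$, so one may also let $n\to\infty$ first.

\subsection{Paper organization}
Section~\ref{sec:est} defines the despecklers. Section~\ref{sec:results} states the results, first for one jump and then for the Markov source. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Despeckling via QMAP}\label{sec:est}
Let the set of allowed levels $\Uc$ be either $(0,\infty)$ or $[x_m,x_M]$. For our source, the two forms of BD-QMAP are
\begin{align}
\hat X^n_{\rm known}&\in\argmin_{u\in\Uc^n:\;J(u)\le k}\ \sum_{i=1}^n\Big(\log u_i^2+\frac{Y_i^2}{u_i^2}\Big),\label{eq:known}\\
\hat X^n_{\lambda}&\in\argmin_{u\in\Uc^n}\ \sum_{i=1}^n\Big(\log u_i^2+\frac{Y_i^2}{u_i^2}\Big)+\lambda J(u).\label{eq:pen}
\end{align}
On each maximal constant interval $I$ of a minimizer, its value is $\Pi\big((|I|^{-1}\sum_{i\in I}Y_i^2)^{1/2}\big)$, where $\Pi$ is the projection onto $\Uc$. For $\Uc=(0,\infty)$, \eqref{eq:known} is the estimator analyzed in \cite[Theorem 1]{ZJ}. Likewise, \eqref{eq:pen} is the form in \cite[Lemma 1]{ZJ}, with $\lambda$ denoting the total price of a jump.

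We also use a \emph{smoothed} despeckler $\tilde X^n$. Start from $u=\hat X^n_{2\Lambda}$ with $\Uc=[x_m,x_M]$, and let $m=\lfloor\Lambda\rfloor$. For each jump $t$ of $u$ whose two adjacent constant intervals are longer than $2m$, define a probability vector on $[t-m,t+m]$ by
\[
\tilde\nu(s)\ \propto\prod_{t-m<i\le s}\frac{f_{u_t}(Y_i)}{f_{u_{t+1}}(Y_i)} .
\]
For $i\in(t-m,t+m]$, set $\tilde X_i=u_t+(u_{t+1}-u_t)\sum_{s<i}\tilde\nu(s)$. At all other indices, set $\tilde X_i=u_i$. This takes $O(n)$ additional operations and does not use $\pi_c$ beyond the interval $[x_m,x_M]$.

\section{Analysis of BD-QMAP and of the optimal despeckler}\label{sec:results}

\subsection{A single jump}
Fix distinct levels $a,b>0$. For $s\in\mathbb Z$, let $\P_s$ be the law of independent variables $(Z_i)_{i\in\mathbb Z}$ with density $f_a$ for $i\le s$ and $f_b$ for $i>s$. The log-likelihood ratio $S(s)=\log(d\P_s/d\P_0)$ satisfies
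\[
S(0)=0,\qquad S(s)-S(s-1)=\log\frac{f_a(Z_s)}{f_b(Z_s)} .
\]
Under $\P_0$, it is a two-sided random walk that drifts to $-\infty$ in both directions. Let
\[
\xi=\argmax_s S(s),\qquad \nu(s)=\frac{e^{S(s)}}{\sum_{r}e^{S(r)}},\qquad p_i=\sum_{s<i}\nu(s).
\]
The maximizer $\xi$ is almost surely unique. The costs of a hard and of a soft decision on the location are
\begin{equation}\label{eq:PsiPhi}
\Psi(a,b)=\E_0|\xi|,\qquad \Phi(a,b)=\E_0\sum_{i\in\mathbb Z}p_i(1-p_i).
\end{equation}
Both depend only on $b/a$. We bound them by two explicit quantities. With $r=\max(a^2/b^2,b^2/a^2)$, let
\begin{align*}
\Theta(a,b)&=\sum_{s\ge1}\Big[\P\Big(Q_s<\frac{s\log r}{r-1}\Big)+\P\Big(Q_s>\frac{sr\log r}{r-1}\Big)\Big],\\
\Phi_*(a,b)&=\int_{\mathbb R}\frac{\pi(\frac14+t^2)}{2\cosh^2\pi t}\,\frac{\chi(\frac12+{\rm i}t)}{1-\chi(\frac12+{\rm i}t)}\,dt,
\qquad \chi(\theta)=\int f_a^\theta f_b^{1-\theta}=\frac{a^{1-\theta}b^\theta}{\sqrt{\theta b^2+(1-\theta)a^2}} .
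\end{align*}

\begin{lemma}\label{lem:one}
For all distinct $a,b>0$,
\begin{equation}\label{eq:chain}
\max\Big\{\frac{2ab}{3(a-b)^2},\frac{\Theta}{3}\Big\}\le\Phi_*\le\Phi<\Psi\le\Theta\le\frac{2(a^2+b^2)}{(a-b)^2}.
\end{equation}
Moreover, $(a-b)^2\Phi/(ab)\to1$ and $(a-b)^2\Psi/(ab)\to3/2$ as $b/a\to1$.
\end{lemma}

\subsection{Piecewise constant source}
Define
\[
\CQ=\frac{\eta^2}{2}+\E\big[(A-A')^2\Psi(A,A')\big],\qquad
\CB=\frac{\eta^2}{2}+\E\big[(A-A')^2\Phi(A,A')\big].
\]
The upper bounds require that very small jumps be somewhat rare:
\begin{equation}\label{eq:H}
\P(|A-A'|\le x)=o\big(1/\log(1/x)\big)\quad\text{as }x\to0. \tag{H}
\end{equation}
This holds whenever $\int\pi_c\log\pi_c<\infty$, and in particular for bounded densities. Indeed, an interval of length $2x<2$ has mass at most $2\sqrt x+\frac{2}{\log(1/x)}\int_{\pi_c>x^{-1/2}}\pi_c\log\pi_c$.

\begin{theorem}\label{thm:qmap}
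Let $\hat X^n$ be either $\hat X^n_{\rm known}$, or $\hat X^n_\lambda$ with $\lambda=\gamma\log(1/q)$ for a fixed $\gamma>1$. For either choice of $\Uc$ and every density $\pi_c$ on $[x_m,x_M]$, in the limit \eqref{eq:regime},
\[
\MSE(\hat X^n)\ge(\CQ-o(1))\,q .
\]
If \eqref{eq:H} holds, then
\[
\MSE(\hat X^n)=(\CQ+o(1))\,q .
\]
For $\Uc=(0,\infty)$ and all $n$, $q$ and $\lambda\ge0$, we also have $\MSE(\hat X^n_\lambda)\ge\eta^2e^{-\lambda}/20$. In that case $\MSE(\hat X^n_\lambda)/q\to\infty$ if $\gamma<1$.
\end{theorem}

The next theorem applies to all despecklers, including those that are told the number of jumps.

\begin{theorem}\label{thm:mmse}
For every density $\pi_c$ on $[x_m,x_M]$, in the limit \eqref{eq:regime},
\[
\inf_{\hat X^n}\MSE(\hat X^n)\ge(\CB-o(1))\,q,
\]
where the infimum is over all functions of $(Y^n,k)$. If \eqref{eq:H} holds, then $\MSE(\tilde X^n)=(\CB+o(1))q$, and hence the error of $\E[X^n|Y^n]$ is also $(\CB+o(1))q$.
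\end{theorem}

\begin{corollary}\label{cor}
For every density $\pi_c$ on $[x_m,x_M]$,
\[
\frac{\eta^2}{2}+\frac23(\E A)^2\le\CB<\CQ\le\min\Big\{3\CB-\eta^2,\ \frac92\eta^2\Big\}.
\]
If $\pi_c$ is uniform, then $\CB\ge\eta^2$. As $x_M/x_m\to1$, uniformly in $\pi_c$,
\[
\frac{\CB}{\eta^2/2}\to3,\qquad\frac{\CQ}{\eta^2/2}\to4 .
\]
\end{corollary}

Thus, at low contrast, three quarters of the error of BD-QMAP comes from misplaced jumps, which the genie-aided bound does not count.

\begin{remark}
The bound in \cite{ZJ} is stated for each $q$, whereas our constants describe the limit $q\to0$. No positive universal multiple of $q\eta^2$ can bound all despecklers at fixed $q$, since a constant estimate has error at most $(x_M-x_m)^2$. The proof in \cite{ZJ} takes as evident that BD-QMAP does no better than the genie-aided estimator. We do not use that comparison.
\end{remark}

\section{Proofs}\label{sec:proofs}
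We begin with a standard maximal inequality. Let $h(x)=(x-1-\log x)/2$, which is the Cram\'er rate function of $W_i^2$. For a nonempty interval $I$, put
\[
\omega_I=\frac1{|I|}\sum_{i\in I}W_i^2,\qquad G_I=|I|\,h(\omega_I).
\]

\begin{lemma}\label{lem:scan}
We have $\P(G_I\ge x)\le2e^{-x}$ for $x\ge0$. For $0<\theta<1$ and $L\ge1$,
\[
\E\exp\Big(\theta\max_{1\le s\le L}G_{(0,s]}\Big)\le C_\theta(1+\log L).
\]
\end{lemma}
\begin{proof}
The averages $\omega_{(0,s]}$ form a reverse martingale. Doob's inequality for their exponentials, optimized as in Chernoff's bound for each tail, gives
\[
\P\big(h(\omega_{(0,s]})\ge y\text{ for some }s\ge s_0\big)\le2e^{-s_0y}.
\]
This contains the first claim. Fix $\kappa\in(1,1/\theta)$. The maximum of $G_{(0,s]}$ over $\kappa^i\le s<\kappa^{i+1}$ then exceeds $x$ with probability at most $2e^{-x/\kappa}$. Integrate this tail and sum over the at most $1+\log L/\log\kappa$ ranges.
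\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}
Let $\rho=\chi(1/2)$, so that $\rho^2=2ab/(a^2+b^2)$. Then
\begin{equation}\label{eq:rho}
\frac{\rho^2}{1-\rho^2}=\frac{2ab}{(a-b)^2},\qquad\frac{\rho}{1-\rho}\le\frac{2(a^2+b^2)}{(a-b)^2}.
\end{equation}
Put $N=\max\{|s|:S(s)\ge-1\}$, and note that $|\xi|\le N$. In each direction, $e^{S(s)/2}$ is a supermartingale with mean $\rho^{|s|}$. Hence
\begin{equation}\label{eq:N}
\P_0(N\ge s)\le4\rho^s,\qquad (a-b)^2\E_0N\le8(a^2+b^2).
\end{equation}

\paragraph{Upper bounds.}
The $s$-th term of $\Theta$ equals
\[
\P_0(S(s)>0)+\P_0(S(-s)>0)=\int\min(f_a^{\otimes s},f_b^{\otimes s})\le\rho^s.
\]
This gives the last inequality in \eqref{eq:chain}. By Sparre Andersen's theorem \cite[XII.8]{Feller}, the time at which a random walk first attains its maximum has the same law as its number of positive terms. Since $|\xi|$ is at most the sum of these times for the two halves of $S$, we get $\Psi\le\Theta$.

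\paragraph{Comparison of $\Phi$ and $\Psi$.}
Let $\phi(Z,s)\ge0$ be invariant under joint translation of the sequence $Z$ and the index $s$. The function $\nu(s)$ has this invariance, and $\nu(s)=e^{S(s)}\nu(0)$. The usual argument for Pitman estimators therefore gives
\[
\E_0\sum_s\nu(s)\phi(Z,s)=\sum_s\E_s[\nu(0)\phi(Z,s)]=\sum_s\E_0[\nu(-s)\phi(Z,0)]=\E_0\phi(Z,0).
\]
Take first $\phi=\sum_i(p_i-\ind_{i>s})^2$, and then $\phi=|\xi-s|=\sum_i(\ind_{i>\xi}-\ind_{i>s})^2$. We obtain
\begin{equation}\label{eq:pitman}
\Phi=\E_0\sum_i(p_i-\ind_{i>0})^2,\qquad
\Psi=\E_0\sum_s\nu(s)|\xi-s|=\Phi+\E_0\sum_i(p_i-\ind_{i>\xi})^2 .
\end{equation}
As $\Psi<\infty$ and $0<p_i<1$, this shows that $\Phi<\Psi$. By the triangle inequality, it also shows that
\begin{equation}\label{eq:numean}
\E_0\sum_s|s|\nu(s)\le2\Psi .
\end{equation}

\paragraph{The bound $\Phi\ge\Phi_*$.}
The sums $U=\sum_{s\le0}e^{S(s)}$ and $V=\sum_{s\ge1}e^{S(s)}$ are independent, and $p_1=U/(U+V)$. By translation,
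\begin{equation}\label{eq:UV}
\Phi=\sum_s\E_s[p_1(1-p_1)]=\E_0[(U+V)p_1(1-p_1)]=\E_0\frac{UV}{U+V}.
\end{equation}
Form $\tilde U$ and $\tilde V$ by multiplying each term $e^{S(s)}$ by an independent standard exponential variable $\ee_s$. Since $xy/(x+y)$ is concave, $\Phi\ge\E[\tilde U\tilde V/(\tilde U+\tilde V)]$. The new sums are exponential functionals of compound Poisson processes. We use the well-known Mellin recursion for such functionals \cite{BY}; the resulting identity is of the type studied in \cite{Alili}.

Put $M_-(\theta)=\E\tilde U^\theta$ and $M_+(\theta)=\E(\ee_0+\tilde V)^\theta$. These are analytic for $|\Re\theta|<1$, because both variables are at least $\ee_0$ and $\chi<1$ on $(0,1)$. Integration by parts gives $\E(\ee_0+x)^\theta=x^\theta+\theta\E(\ee_0+x)^{\theta-1}$ for $x>0$. For $0<\Re\theta<1$, factoring out the first step gives $\E\tilde V^\theta=\chi(\theta)M_+(\theta)$ and $\E(\tilde U-\ee_0)^{1-\theta}=\chi(\theta)M_-(1-\theta)$. Hence
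\[
(1-\chi(\theta))M_+(\theta)=\theta M_+(\theta-1),\qquad(1-\chi(\theta))M_-(1-\theta)=(1-\theta)M_-(-\theta).
\]
With $M(\theta)=M_+(\theta)M_-(-\theta)$, it follows that
\[
(1-\chi(\theta))M_+(\theta)M_-(1-\theta)=\theta M(\theta-1)=(1-\theta)M(\theta).
\]
So $M(\theta)\sin(\pi\theta)/(\pi\theta)$ extends to an entire function of period $1$. It is $O(e^{\pi|\Im\theta|})$, since $M$ is bounded on $|\Re\theta|\le1/2$. Its Laurent series in $e^{2\pi{\rm i}\theta}$ therefore reduces to the constant $M(0)=1$. Thus
\[
\E[\tilde U^{1-\theta}\tilde V^\theta]=\frac{\chi(\theta)}{1-\chi(\theta)}\,\frac{\pi\theta(1-\theta)}{\sin\pi\theta}.
\]
The identity $\frac{xy}{x+y}=\int_{\mathbb R}\frac{x^{1/2-{\rm i}t}y^{1/2+{\rm i}t}}{2\cosh\pi t}\,dt$ and Fubini's theorem now give $\E[\tilde U\tilde V/(\tilde U+\tilde V)]=\Phi_*$.

\paragraph{Lower bounds on $\Phi_*$.}
Expanding the geometric series gives $\Phi_*=\sum_{s\ge1}\E_0K(S(s))$, where, with $y=x/2$,
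\[
K(x)=\int_{\mathbb R}\frac{\pi(\frac14+t^2)}{2\cosh^2\pi t}e^{(1/2+{\rm i}t)x}\,dt=e^y\,\frac{\sinh y\cosh y-y}{2\sinh^3y}.
\]
The closed form follows by applying $\frac14-\frac{d^2}{dx^2}$ to $\int\frac{\pi e^{{\rm i}tx}}{2\cosh^2\pi t}\,dt=y/\sinh y$. For $y>0$,
\[
\sinh y\cosh y-y=2\int_0^y\sinh^2z\,dz\ge\frac{2}{\cosh y}\int_0^y\sinh^2z\cosh z\,dz=\frac{2\sinh^3y}{3\cosh y}.
\]
Since $e^{-y}K(x)$ is even, $K(x)\ge\frac23e^x/(1+e^x)$ for all $x$. Writing $f=f_a^{\otimes s}$ and $g=f_b^{\otimes s}$, we get $\E_0K(S(s))\ge\frac23\int\frac{fg}{f+g}$. This integral is at least $\frac12\int\min(f,g)$, and by Cauchy--Schwarz it is at least $\rho^{2s}/2$. Summing over $s$ and using \eqref{eq:rho} completes the proof of \eqref{eq:chain}.

\paragraph{Low contrast.}
Let $d=\log(b/a)\to0$, so that $(a-b)^2\sim ab\,d^2$. The steps of $S$ to the right have the law of $d-\frac12(e^{2d}-1)W_1^2$. The steps to the left have this law with $-d$ in place of $d$. By Donsker's theorem, $S(\lfloor t/(2d^2)\rfloor)$ converges in law, locally uniformly, to $B_t-|t|/2$, where $B$ is a two-sided Brownian motion. Below, $\ee$ and $\ee'$ are independent standard exponential variables.

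Since $-\log\rho\sim d^2/4$, \eqref{eq:N} gives a uniform exponential tail for $2d^2|\xi|$. By the argmax continuous mapping theorem, $2d^2\Psi$ converges to $\E|\argmax_t(B_t-|t|/2)|$. The two one-sided suprema of the limit are distributed as $(\ee,\ee')$. By Williams' decomposition \cite{Williams}, given that a one-sided supremum is $x$, the path leading to it is a Brownian motion with drift $+1/2$ stopped at $x$. Its mean duration is $2x$. Hence $2d^2\Psi\to2\E\max(\ee,\ee')=3$.

For $\Phi$, put $L=\lceil d^{-2}\rceil$. Since $e^{S(s)}$ is a martingale for $s\ge0$, we have $\P_0(\sup_{s\ge0}S(s)>x)\le e^{-x}$, and so $\E_0\exp(\frac34\sup_{s\ge0}S(s))\le4$. Also $-\log\chi(3/4)\sim3d^2/16$. Splitting into stretches of length $L$ gives, uniformly for small $d$,
\[
\E_0\Big(\frac1L\sum_{s\ge jL}e^{S(s)}\Big)^{3/4}\le4\sum_{i\ge j}\chi(3/4)^{iL}\le Ce^{-cj},\qquad j\ge0.
\]
The same holds on the left. So $2d^2U$ and $2d^2V$ converge in law to $\int_0^\infty e^{B_t-t/2}dt$, which has the law of $2/\ee$ by Dufresne's identity \cite{Dufresne}. Moreover, $d^2UV/(U+V)\le d^2\sqrt{UV}$ is bounded in $L^{3/2}$, by independence. Now \eqref{eq:UV} gives $2d^2\Phi\to\E[2/(\ee+\ee')]=2$. \qed

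\subsection{Proof of Theorem \ref{thm:qmap}}
Write $u=\hat X^n$. We cut the index set into blocks, one for each true jump. Steps 1--4 control the blocks on which $u$ has the wrong shape, by comparing $u$ with a repaired sequence. Step 5 computes the error on the remaining blocks.

For the estimator \eqref{eq:known}, set $\gamma=2$. In both cases, put
\[
\delta=\min(\gamma-1,1)/10,\qquad\epsilon=\delta/100,\qquad w=\lfloor q^{-\epsilon/2}\rfloor .
\]
Then $(\gamma-(1+\epsilon)^2)/2\ge4\delta$. Constants $c,C>0$ depend only on $x_m,x_M,\gamma$, and $q$ is assumed small. Since $\|u\|_2^2\le\|Y^n\|_2^2+nx_M^2$, the event $k=0$ contributes at most $C(1-q)^{n-1}=o(q)$ to the MSE. We work on the event $k\ge1$.

\paragraph{Step 1: Blocks.}
Extend the source and the noise to $\mathbb Z$. Number the true jumps $\tau_j$ so that $\tau_1<\cdots<\tau_k$ are those in $[1,n-1]$. The segment $\Ic_j=(\tau_j,\tau_{j+1}]$ has length $T_j$, level $A_j$ and midpoint $\mu_j=\tau_j+\lfloor T_j/2\rfloor$. Let
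\[
\Delta_j=A_j-A_{j-1},\qquad H_j^-=(\mu_{j-1},\tau_j],\qquad H_j^+=(\tau_j,\mu_j],\qquad\Bc_j=H_j^-\cup H_j^+ .
\]
Move the left end of $\Bc_1$ to $0$ and the right end of $\Bc_k$ to $n$. The blocks $\Bc_1,\ldots,\Bc_k$ then partition $(0,n]$, and $X$ is constant on each half of each block.

Let $\P^\circ$ be the law conditioned on a jump at a given index. Under $\P^\circ$, the lengths are Geometric$(q)$, the levels have density $\pi_c$, and all are independent. If $\phi_j\ge0$ is a fixed function of the source and noise as seen from $\tau_j$, stationarity gives
\begin{equation}\label{eq:palm}
\E\sum_{j=1}^k\phi_j=(n-1)q\,\E^\circ\phi .
\end{equation}

For $t\in\mathbb Z$, let $R_t=\max_sG_{(t-s,t]}+\max_sG_{(t,t+s]}$, where each maximum runs over the nonempty intervals on which $X$ is constant. Given ${\bf X}$, the two maxima are independent. Their ranges have independent Geometric$(q)$ lengths. Lemma~\ref{lem:scan} thus gives $\E e^{\theta R_t}\le C_\theta\Lambda^2$. Put $\Ec_j=\sum_{t\in\Bc_j}(R_t-(1+\epsilon)\Lambda)_+$ and $\Ec=\sum_{j=1}^k\Ec_j$. Choosing $\theta=(1+\epsilon/2)/(1+\epsilon)$, we get
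\begin{equation}\label{eq:excess}
\E\,\Ec\le Cn\Lambda^2q^{1+\epsilon/2}=o(nq).
\end{equation}

Call $\Bc_j$ \emph{good} if $1<j<k$ and the following conditions hold, and \emph{bad} otherwise:
\begin{itemize}
\item[(G1)] $q^{-3/4}\le T_{j-1},T_j\le q^{-2}$;
\item[(G2)] $w\Delta_j^2\ge\Lambda^2$;
\item[(G3)] $R_t\le\epsilon\Lambda$ for all $t\in\{\mu_{j-1},\mu_j\}\cup[\tau_j-2w,\tau_j+2w]$;
\item[(G4)] $G_{H_j^-},\,G_{H_j^+}\le\sqrt\Lambda$.
\end{itemize}
Under $\P^\circ$, (G1) fails with probability $O(q^{1/4})$. Given (G1), Lemma~\ref{lem:scan} shows that (G3) fails with probability $O(w\Lambda^2q^{3\epsilon/4})$ and (G4) with probability at most $4e^{-\sqrt\Lambda}$. All three are $o(1/\Lambda)$. Condition (G2) fails with probability $o(1)$, and with probability $o(1/\Lambda)$ under \eqref{eq:H}. By \eqref{eq:regime} and \eqref{eq:palm}, the number of bad blocks satisfies
\begin{equation}\label{eq:bad}
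\E N_{\rm bad}=o(nq),\qquad\text{and}\qquad\Lambda\E N_{\rm bad}=o(nq)\ \text{ under \eqref{eq:H}}.
\end{equation}
Since $h(W_i^2)\le R_i$, on a good block we have $Y_i^2\le C\Lambda$ for $|i-\tau_j|\le2w$.

Let $J_j$ be the number of jumps of $u$ in $\Bc_j$. Call $\Bc_j$ \emph{regular} if it is good, $J_j=1$, and this jump $t_j$ lies in the window $[\tau_j-w,\tau_j+w]$. Call a block \emph{clean} if it and both of its neighbors are regular, and \emph{dirty} otherwise.

\paragraph{Step 2: The objective on one block.}
For a positive sequence $z$, let $\ell_j(z)=\sum_{i\in\Bc_j}\log(f_{z_i}(Y_i)/f_{X_i}(Y_i))$. Define
\[
F_j=\ell_j(u)-\frac{\gamma\Lambda}{2}(J_j-1),\qquad D_j=\sum_{i\in\Bc_j}\min\{(u_i-X_i)^2,4x_M^2\}.
\]
We claim that
\begin{equation}\label{eq:block}
F_j\le2\Ec_j-cD_j+
\begin{cases}
6\epsilon\Lambda,&\Bc_j\text{ regular},\\
-\delta\Lambda(J_j+1)+C\Lambda\ind_{\Bc_j\text{ bad}},&\text{otherwise}.
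\end{cases}
\end{equation}

Cut $\Bc_j$ at $\tau_j$ and at the jumps of $u$. This gives at most $J_j+2$ pieces. A piece $I$ on which $X=a$ and $u=v$ contributes to $\ell_j(u)$ exactly
\begin{equation}\label{eq:piece}
G_I-|I|\,h(\omega_Ia^2/v^2).
\end{equation}
Since $\min(\log^2x,1)\le Ch(x)$, the triangle inequality for logarithms gives
\[
\min\{(v-a)^2,4x_M^2\}\le C\min\{\log^2(a^2/v^2),1\}\le C\big(h(\omega_I)+h(\omega_Ia^2/v^2)\big).
\]
Combining this with \eqref{eq:piece}, we have, for a small enough $c$,
\begin{equation}\label{eq:pieces}
\ell_j(u)\le(1+\epsilon)\sum_IG_I-2cD_j .
\end{equation}

Two adjacent pieces with common endpoint $t$ satisfy $G_I+G_{I'}\le R_t$. A single piece with right endpoint $t$ satisfies $G_I\le R_t$. By pairing, any run of $l$ consecutive pieces has
\begin{equation}\label{eq:pair}
\sum_IG_I\le\lceil l/2\rceil(1+\epsilon)\Lambda+\sum_{t\text{ in the run}}(R_t-(1+\epsilon)\Lambda)_+ .
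\end{equation}
This pairing is what allows every $\gamma>1$. Applied to the whole block, where $\lceil l/2\rceil\le(J_j+3)/2$, it gives
\begin{equation}\label{eq:crude}
F_j\le C\Lambda-4\delta\Lambda J_j-2cD_j+2\Ec_j .
\end{equation}
This proves \eqref{eq:block} for bad blocks.

Suppose that the block is good and $u$ has no jump in the window. Then $u$ is constant on $(\tau_j-w,\tau_j+w]$, so $D_j\ge w\Delta_j^2/4\ge\Lambda^2/4$. Hence $cD_j\ge(C+\delta)\Lambda$, and \eqref{eq:block} again follows from \eqref{eq:crude}.

Finally, suppose that the block is good and $u$ has a jump in the window. Let $l^-$ and $l^+$ count the jumps of $u$ in $\Bc_j$ to the left and to the right of the window, so that $l^-+l^+\le J_j-1$. The pieces with both endpoints among these jumps form two runs, of $(l^\pm-1)_+$ pieces, and $\lceil(l^\pm-1)_+/2\rceil\le l^\pm/2$. Every other piece has an endpoint covered by (G3), and so has $G_I\le\epsilon\Lambda$. By \eqref{eq:pieces} and \eqref{eq:pair},
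\[
F_j\le-4\delta\Lambda(J_j-1)+2\epsilon\Lambda(J_j+2)-2cD_j+2\Ec_j .
\]
If $J_j=1$, this gives the regular case of \eqref{eq:block}. If $J_j\ge2$, use $J_j-1\ge\frac13(J_j+1)$ and $J_j+2\le\frac43(J_j+1)$ to obtain the other case.

\paragraph{Step 3: Repairing the estimate.}
Let $\hat A_j=\Pi(A_j\sqrt{\omega_{\Ic_j}})$ be the genie-aided estimate of $A_j$. Suppose that $\Bc_j$ and $\Bc_{j+1}$ are both regular. Then $(t_j,t_{j+1}]$ is a maximal constant interval of $u$; call its level $v_j$. By (G1) and (G4), both halves $H$ of $\Ic_j$ satisfy $|\omega_H-1|\le C\Lambda^{1/4}T_j^{-1/2}$. The interval $(t_j,t_{j+1}]$ differs from $\Ic_j$ in at most $2w$ indices, each with $Y_i^2\le C\Lambda$. So $|v_j-\hat A_j|\le Cw\Lambda/T_j$. Since $T_j\ge q^{-3/4}$, we obtain
\begin{equation}\label{eq:levels}
\sqrt{T_j}\,|v_j-\hat A_j|\le q^{1/3},\qquad|v_j-A_j|\le C\Lambda^{1/4}T_j^{-1/2}\le q^{1/3}.
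\end{equation}

For $0\le j\le k$, let $v_j'=v_j$ if $\Bc_j$ and $\Bc_{j+1}$ are both regular blocks, and $v'_j=A_j$ otherwise. Define $u'=u$ on clean blocks. On a dirty block $\Bc_j$, let $u'$ equal $v'_{j-1}$ up to $\tau_j$ and $v_j'$ afterwards. Then $u'\in\Uc^n$ takes the values $v'_0,\ldots,v'_k$ on consecutive intervals, so $J(u')\le k$.

For both \eqref{eq:known} and \eqref{eq:pen}, the optimality of $u$ therefore implies
\[
\sum_jF_j=\sum_j\ell_j(u)-\frac{\gamma\Lambda}2(J(u)-k)\ge\sum_j\ell_j(u').
\]
On clean blocks, $\ell_j(u')=F_j$, and these terms cancel. On irregular blocks, $u'=X$ and $\ell_j(u')=0$. On regular dirty blocks, \eqref{eq:piece}, (G4) and \eqref{eq:levels} give $\ell_j(u')\ge-C\sqrt\Lambda\ge-\epsilon\Lambda$. Let $N_{\rm rd}$ be the number of regular dirty blocks. By \eqref{eq:block},
\[
\delta\Lambda\sum_{\rm irregular}(J_j+1)+c\sum_{\rm dirty}D_j\le7\epsilon\Lambda N_{\rm rd}+C\Lambda N_{\rm bad}+2\Ec .
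\]
Each regular dirty block has an irregular neighbor, so $N_{\rm rd}$ is at most twice the number of irregular blocks. As $14\epsilon<\delta/2$, we conclude that
\begin{equation}\label{eq:dirty}
\sum_{\rm dirty}\big[\Lambda(J_j+1)+D_j\big]\le C(\Lambda N_{\rm bad}+\Ec).
\end{equation}
By \eqref{eq:excess} and \eqref{eq:bad}, the expected number of dirty blocks is $o(nq)$ for every $\pi_c$. Under \eqref{eq:H}, the whole left side of \eqref{eq:dirty} has expectation $o(nq)$.

\paragraph{Step 4: The error on dirty blocks.}
The truncation in $D_j$ matters only where $u_i>2x_M$, which requires $\Uc=(0,\infty)$. Let $I=(t,t']$ be a maximal constant interval of $u$ with such a level. Then $\omega_I>4$, and
\[
\sum_{i\in I}(u_i-X_i)^2\le\sum_{i\in I}u_i^2=\sum_{i\in I}Y_i^2\le2x_M^2\Gamma_t,\qquad\Gamma_t=\sup_{s\ge0}\sum_{t<i\le t+s}(W_i^2-2).
\]
Since $\E e^{(W_i^2-2)/4}=\sqrt{2/e}<1$, we have $\P(\Gamma_t\ge x)\le e^{-x/4}$, and so $\E(\Gamma_t-8\Lambda)_+\le4q^2$. At most $\sum_{\rm dirty}(J_j+1)$ maximal constant intervals of $u$ meet a dirty block. Thus, under \eqref{eq:H},
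\begin{equation}\label{eq:dirtyloss}
\E\sum_{\rm dirty}\sum_{i\in\Bc_j}(u_i-X_i)^2\le C\E\sum_{\rm dirty}\big[\Lambda(J_j+1)+D_j\big]+Cnq^2=o(nq).
\end{equation}

\paragraph{Step 5: The error on clean blocks.}
Attach to $\tau_j$ the sequence given by $Z_i=A_{j-1}W_{\tau_j+i}$ for $i\le0$ and $Z_i=A_jW_{\tau_j+i}$ for $i>0$. Let $S_j,\xi_j,\nu_j,N_j$ be the single-jump quantities built from it, with $(a,b)=(A_{j-1},A_j)$. Under $\P^\circ$, the pair $(a,b)$ is distributed as $(A,A')$, and given this pair $Z$ has law $\P_0$. This joint law does not depend on $q$.

Let $\Bc_j$ be clean, and put $\sigma_j=t_j-\tau_j$. For $|i|\le2w$, we have $Z_i=Y_{\tau_j+i}$. Let $\tilde S_j$ be the walk computed from the same $Z$ with $(v_{j-1},v_j)$ in place of $(a,b)$. By \eqref{eq:levels},
\begin{equation}\label{eq:walk}
\max_{|s|\le2w}|\tilde S_j(s)-S_j(s)|\le Cw\Lambda q^{1/3}\le q^{1/4}.
\end{equation}
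Moving $t_j$ within the window cannot improve the objective, so $\sigma_j$ maximizes $\tilde S_j$ on $[-w,w]$. Therefore $S_j(\sigma_j)\ge\max_{|s|\le w}S_j(s)-2q^{1/4}\ge-1$, and $|\sigma_j|\le N_j$.

Let $O_j$ be the event that $N_j>w$ or that $S_j(s)\ge S_j(\xi_j)-2q^{1/4}$ for some $s\ne\xi_j$. Outside $O_j$, we have $\sigma_j=\xi_j$. The walk tends to $-\infty$ and has a unique maximizer, so $\P^\circ(O)\to0$. By \eqref{eq:N} and dominated convergence,
\begin{equation}\label{eq:O}
\E^\circ[\Delta^2N\ind_O]\to0 .
\end{equation}

Put $L_j=|H_j^-|(\hat A_{j-1}-A_{j-1})^2+|H_j^+|(\hat A_j-A_j)^2$, using the unmodified halves when $j\in\{1,k\}$. By \eqref{eq:levels}, on a clean block,
\begin{equation}\label{eq:cleanloss}
\sum_{i\in\Bc_j}(u_i-X_i)^2=L_j+\Delta_j^2|\sigma_j|+O(q^{1/4}),
\end{equation}
with a deterministic implied constant.

Under $\P^\circ$, we have $T_j\to\infty$ in probability. The variable $\sqrt{T_j}(\sqrt{\omega_{\Ic_j}}-1)$ is independent of $A_j$ and tends in law to $\Nc(0,1/2)$. Its fourth moment is bounded, because $|\sqrt x-1|\le|x-1|$. The projection $\Pi$ does not increase the error, and is inactive with probability tending to one. So $L_j$ has bounded second moment, and
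\[
\E^\circ L=\E^\circ[T(\hat A-A)^2]\to\eta^2/2.
\]
Hence $\phi_j=L_j+\Delta_j^2|\xi_j|$ is uniformly integrable under $\P^\circ$, and $\E^\circ\phi\to\CQ$.

For each $x>0$, \eqref{eq:palm} gives
\[
\E\sum_{\rm dirty}\phi_j\le x\E[\#\text{dirty blocks}]+nq\E^\circ(\phi-x)_+ .
\]
By Step 3 and uniform integrability, the left side is $o(nq)$. Combining this with \eqref{eq:palm}, \eqref{eq:O} and \eqref{eq:cleanloss}, we find that for every $\pi_c$,
\[
\E\sum_{\rm clean}\sum_{i\in\Bc_j}(u_i-X_i)^2=(\CQ+o(1))\,nq .
\]
This proves the lower bound. Adding \eqref{eq:dirtyloss} proves equality under \eqref{eq:H}.

\paragraph{Small penalties.}
Let $\Uc=(0,\infty)$ and $u=\hat X^n_\lambda$, for any $\lambda\ge0$. Replacing $u_i$ by $|Y_i|$ adds at most two jumps. It lowers the first term of \eqref{eq:pen} by at least $\log(u_i^2/Y_i^2)-1$. Hence $u_i\le e^{\lambda+1/2}|Y_i|$, and so $u_i\le X_i/2$ on the event $|W_i|\le\frac12e^{-\lambda-1/2}$. This event is independent of $X_i$ and has probability at least $e^{-\lambda}/5$. Therefore $\E(u_i-X_i)^2\ge\eta^2e^{-\lambda}/20$. \qed

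\subsection{Proof of Theorem \ref{thm:mmse}}

\paragraph{Estimating one level.}
Let $\varepsilon(T)$ be the minimum MSE for estimating $A$ from $AW_1,\ldots,AW_T$. We need the classical bound
\begin{equation}\label{eq:level}
\liminf_{T\to\infty}T\varepsilon(T)\ge\eta^2/2,
\end{equation}
and include a proof because $\pi_c$ is not assumed smooth. A sufficient statistic is $\bar A=Ae^{\zeta_T/\sqrt T}$, where $\zeta_T=\frac12\sqrt T\log\omega_{(0,T]}$. By Stirling's formula and Scheff\'e's lemma, the density $g_T$ of $\zeta_T$ converges in $L^1$ to that of $\zeta\sim\Nc(0,1/2)$. If $g$ is the density of $\log A$, then $(\log\bar A,\zeta_T)$ has density $g(y-z/\sqrt T)g_T(z)$. Translation is continuous in $L^1$, so $(\bar A,\zeta_T)$ converges in total variation to the independent pair $(A,\zeta)$.

For an estimator $\phi(\bar A)$, put $\psi(x)=\sqrt T(\phi(x)-x)$. Then $\sqrt T(\phi(\bar A)-A)=\psi(\bar A)+\bar A\zeta_T+o_P(1)$, and the remainder does not depend on $\phi$. For each $M>0$, uniformly in $\phi$,
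\[
T\E(\phi(\bar A)-A)^2\ge\E\min\{(\psi(A)+A\zeta)^2,M\}-o(1)\ge\E\min\{A^2\zeta^2,M\}-o(1).
\]
The last step holds because shifting a centered Gaussian variable makes its absolute value stochastically larger. Letting $M\to\infty$ proves \eqref{eq:level}.

\paragraph{Lower bound.}
Fix $l\ge2$, and place $\lfloor n/l\rfloor$ disjoint cells of $l$ consecutive indices in $(0,n]$. Each cell has $l-1$ internal positions at which a jump may occur. We bound the error in a cell on two disjoint events, giving the despeckler different side information on each.

With probability $(1-q)^{l-1}$, there is no internal jump. On this event, reveal all jump locations and all $Y_i$, $i\in\mathbb Z$. The cell lies in a segment of length $l-2+T+T'$, where $T,T'$ are independent Geometric$(q)$. The conditional expected error in the cell is thus at least $l\E\varepsilon(l-2+T+T')$.

With probability $(l-1)q(1-q)^{l-2}$, there is exactly one internal jump. Reveal this fact, and reveal $X$ outside the cell and at its two end indices. This determines $k$. Given this information, the location of the jump is uniform, and the two levels are known. The conditional expected error in the cell is at least the sum of the expected posterior variances, which is $\E[(A-A')^2\Phi_l(A,A')]$. Here
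\[
\Phi_l=\frac1{l-1}\sum_{r=1}^{l-1}\E_0\sum_ip_i^{(r)}(1-p_i^{(r)}),
\]
and $p_i^{(r)}$ is defined like $p_i$, with $\nu$ conditioned on $[1-r,l-1-r]$.

Adding the two contributions, we see that every despeckler satisfies, for all $q$ and all $n\ge l$,
\[
\MSE(\hat X^n)\ge\Big(1-\frac ln\Big)(1-q)^{l-1}\Big(\E\varepsilon(l-2+T+T')+q\,\frac{l-1}{l}\E[(A-A')^2\Phi_l]\Big).
\]
As $q\to0$, $q(T+T')$ tends in law to $\ee+\ee'$, and $\E[1/(\ee+\ee')]=1$. By \eqref{eq:level} and Fatou's lemma, $\E\varepsilon(l-2+T+T')\ge(\eta^2/2-o(1))q$. Also, $p_i^{(r)}\to p_i$ almost surely as $r\to\infty$ and $l-r\to\infty$. So $\liminf_l\Phi_l\ge\Phi$. Taking the limit \eqref{eq:regime}, and then letting $l\to\infty$ with Fatou's lemma once more, gives the lower bound.

\paragraph{Upper bound.}
Assume \eqref{eq:H}, and use the notation of the proof of Theorem~\ref{thm:qmap} for $u=\hat X^n_{2\Lambda}$. Recall that $m=\lfloor\Lambda\rfloor\le w$. Smoothing the jump of a clean block changes only that block. No other jump affects a clean block, since its neighbors are regular. So at most $2m\sum_{\rm dirty}J_j$ entries change in dirty blocks, and all remain in $[x_m,x_M]$. By \eqref{eq:dirty} and \eqref{eq:dirtyloss}, the expected error of $\tilde X^n$ on dirty blocks is $o(nq)$.

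Consider a clean block, and shift indices so that $\tau_j=0$. Let $\tilde\nu$ be the smoothing weights and $\tilde p_i=\sum_{s<i}\tilde\nu(s)$. As in \eqref{eq:cleanloss}, the error on the block is
\[
L_j+\Delta_j^2\sum_i(\tilde p_i-\ind_{i>0})^2+O(q^{1/4}).
\]
Replacing $\tilde p_i$ by $p_i=\sum_{s<i}\nu_j(s)$ changes the sum by at most
\[
2\sum_i|\tilde p_i-p_i|\le2\sum_s|s|\,|\tilde\nu(s)-\nu_j(s)|.
\]
By \eqref{eq:walk}, $\tilde\nu$ is within a factor $e^{\pm2q^{1/4}}$ of $\nu_j$ conditioned on $[\sigma-m,\sigma+m]$, for some $|\sigma|\le N_j$. Let $\kappa_j$ be the supremum of $\sum_s|s|\,|\nu'(s)-\nu_j(s)|$ over all probability vectors $\nu'$ with this property. For almost every $(a,b,Z)$, we have $\sum_s|s|\nu_j(s)<\infty$, and so $\kappa_j\to0$ as $q\to0$.

Conditioning on $|s-\sigma|\le m$ can only lower the mean of $|s-\sigma|$. Hence
\[
\sum_s|s|\nu'(s)\le N_j+2\sum_s|s-\sigma|\nu_j(s),\qquad\text{and so}\qquad\kappa_j\le3N_j+3\sum_s|s|\nu_j(s).
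\]
By \eqref{eq:chain}, \eqref{eq:N}, \eqref{eq:numean} and dominated convergence, $\E^\circ[\Delta^2\kappa]\to0$. By \eqref{eq:pitman} and \eqref{eq:palm}, the expected error on clean blocks is therefore at most $(\CB+o(1))nq$. Together with the lower bound, this completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}
Multiply \eqref{eq:chain} by $(a-b)^2$ and average over $(A,A')$. This gives the stated inequalities. For a uniform density,
\[
(\E A)^2=\tfrac14(x_m+x_M)^2\ge\tfrac14(x_m^2+x_mx_M+x_M^2)=\tfrac34\eta^2,
\]
so $\CB\ge\eta^2$. As $x_M/x_m\to1$, both $A'/A$ and $\E[AA']/\eta^2$ tend to one uniformly. Lemma~\ref{lem:one} then gives $\CB/\eta^2\to3/2$ and $\CQ/\eta^2\to2$. \qed

\section{Conclusion}\label{sec:conc}
For a piecewise constant source with rare jumps, the despeckling error is to first order the sum of a cost for the levels and a cost for the jump locations. We computed both costs for BD-QMAP and for the optimal despeckler. BD-QMAP estimates the levels optimally. Its whole first-order loss comes from its hard decisions on the locations, and a local smoothing step removes that loss.

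We have not determined the second-order term, the behavior at the critical penalty $\gamma=1$, or the extent to which \eqref{eq:H} is needed for the upper bounds.

\begin{thebibliography}{99}
\bibitem{ZJ} A.~Zafari and S.~Jalali, ``Bayesian despeckling of structured sources,'' arXiv:2501.11860, 2025.
\bibitem{ZhouJ} W.~Zhou and S.~Jalali, ``Denoising of structured random processes,'' arXiv:1901.05937, 2019.
\bibitem{MXM} R.~Malekian, H.~Xing, and A.~Maleki, ``Is speckle noise more challenging to mitigate than additive noise?'' arXiv:2409.16585, 2024.
\bibitem{Jana} S.~Jana, ``Minimax theory of likelihood-based deep learning for speckle regression,'' arXiv:2607.14064, 2026.
\bibitem{XJM} H.~Xing, S.~Jana, and A.~Maleki, ``Minimax analysis of estimation problems in coherent imaging,'' arXiv:2508.18503, 2025.
\bibitem{Hinkley} D.~V. Hinkley, ``Inference about the change-point in a sequence of random variables,'' \emph{Biometrika}, vol.~57, 1970.
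\bibitem{YaoAu} Y.-C. Yao and S.~T. Au, ``Least-squares estimation of a step function,'' \emph{Sankhy\=a A}, vol.~51, 1989.
\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{GHH} S.~Gr{\o}nneberg, G.~Hermansen, and N.~L. Hjort, ``Estimation, inference and model selection for jump regression models,'' arXiv:2602.21663, 2026.
\bibitem{Yao85} Y.-C. Yao, ``Estimation of noisy telegraph processes: Nonlinear filtering versus nonlinear smoothing,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{Ninomiya} Y.~Ninomiya, ``Information criterion for Gaussian change-point model,'' \emph{Statist. Probab. Lett.}, vol.~72, 2005.
\bibitem{GHZ} C.~Gao, F.~Han, and C.-H. Zhang, ``On estimation of isotonic piecewise constant signals,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret, ``Optimal change-point detection and localization,'' arXiv:2010.11470, 2020.
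\bibitem{Yao84} Y.-C. Yao, ``Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches,'' \emph{Ann. Statist.}, vol.~12, 1984.
\bibitem{LaiXing} T.~L. Lai and H.~Xing, ``A simple Bayesian approach to multiple change-points,'' \emph{Statist. Sinica}, vol.~21, 2011.
\bibitem{SAD} L.~Shue, B.~D.~O. Anderson, and F.~De~Bruyne, ``Asymptotic smoothing errors for hidden Markov models,'' \emph{IEEE Trans. Signal Process.}, vol.~48, 2000.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{BY} J.~Bertoin and M.~Yor, ``Exponential functionals of L\'evy processes,'' \emph{Probab. Surveys}, vol.~2, 2005.
\bibitem{Alili} L.~Alili, C.~Bartholm\'e, L.~Chaumont, P.~Patie, M.~Savov, and S.~Vakeroudis, ``On Doney's striking factorization of the arc-sine law,'' arXiv:1905.12128, 2019.
\bibitem{Williams} D.~Williams, ``Path decomposition and continuity of local time for one-dimensional diffusions, I,'' \emph{Proc. London Math. Soc.}, vol.~28, 1974.
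\bibitem{Dufresne} D.~Dufresne, ``The distribution of a perpetuity, with applications to risk theory and pension funding,'' \emph{Scand. Actuar. J.}, 1990.
\end{thebibliography}

\end{document}
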